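\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{AS.}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bX}{\mathbf{X}}

\title{Tracking a Moving Hessian with Classical and Kronecker-factored BFGS on Convex Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many iterations BFGS spends on keeping up with a Hessian that changes. Suppose that BFGS minimizes $T$ strongly convex functions in turn, without resetting its matrix, and that each Hessian lies within a factor $\kappa$ of an unknown reference matrix that varies with the function. Let $P$ be the total drift of the reference, starting from the initial BFGS matrix and measured by the absolute logarithms of the relative eigenvalues of consecutive references. We prove that unmodified BFGS with any Wolfe line search needs $O(\kappa(P+T\ell))$ iterations in all, where $\ell$ is logarithmic in $T$, $\kappa$, the accuracy and the range of the references. Thus, for bounded $\kappa$, a rank-one change in an unknown direction costs only logarithmically many iterations. The same bound holds for a layer-wise Kronecker-factored BFGS method with given input factors, for which only the drift of the small output factors is charged. With one additional term, it also holds for references that are valid only locally and change at every iteration. We show that the bound is tight for classical BFGS up to the factor $\ell$, even on quadratics. A variant that is given $\kappa$ needs $O(\sqrt{\kappa}(P+T\ell))$ gradients, which is optimal among deterministic first-order methods in high dimension, again up to $\ell$.
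\end{abstract}

\section{Introduction}

We study quasi-Newton (QN) methods on problems whose curvature keeps changing while the method runs. The BFGS method holds a positive definite matrix $B$, moves from the current point by $s=-\alpha B^{-1}g$, where $g$ is the gradient, observes the resulting change $y$ in the gradient, and sets
\begin{equation}\label{eq:bfgs}
B^+=B-\frac{Bss^\top B}{s^\top Bs}+\frac{yy^\top}{s^\top y}.
\end{equation}
Carrying $B$ forward pays off only if what it has learned stays useful, and if what has become wrong is corrected quickly.

This premise underlies the K-BFGS method of Goldfarb, Ren and Bahamou \cite{GRB} for training deep neural networks (DNNs), which replaces the periodic inversion of Kronecker factors by one update \eqref{eq:bfgs} per factor and iteration. Their Theorem~1 supports it in one case. If $B$ is exact, the target changes by a multiple of $aa^\top$, and $a$ is known, then one BFGS update along $s=B^{-1}a$ reproduces the Sherman--Morrison formula. Three questions remain. Can BFGS do comparably well with its own steps, when it is not told what has changed? Do the errors from many changes compound? And what happens if the slowly changing matrix is only a rough model of the Hessian, as a Kronecker product usually is? The convergence theorem of \cite{GRB} does not address them, since it uses only eigenvalue bounds on $B$. We answer all three for convex objectives.

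\textbf{Literature Review on QN Methods with Changing Curvature.}
The global theory of BFGS rests on Powell's trace and determinant argument \cite{Pow76} and on the potential $\tr(G^{-1}B)-\log\det(G^{-1}B)$ of Byrd and Nocedal \cite{BN}. Explicit rates were obtained in \cite{RN,JJM,Rod,JM,DJYZ}. These results concern one objective. The matrix $G$ with which $B$ is compared is either fixed or converges with the iterates. The trace makes it difficult to go further: if one eigenvalue of $G$ falls by a factor $\Lambda$, the potential can rise by about $\Lambda$, and by more if $B$ was already inaccurate. Powell's study of two-dimensional quadratics \cite{Pow86} suggests that the true price is $\log\Lambda$. The reuse of QN matrices across a sequence of linear systems was studied experimentally in \cite{MN}.

The closest work is that of Dunagan and Harvey \cite{DH} and Vladu \cite{Vla}. They design methods that either take a good step or make a rank-one correction that lowers a determinantal potential. Vladu bounds the change of this potential when the Hessian moves, and uses it in an interior-point method. For these purpose-built methods, their arguments give a bound of our type on quadratics whose references are the exact Hessians, that is, for $\kappa=1$. They do not treat \eqref{eq:bfgs}, structured matrices, or references that only approximate the Hessian. Other modified methods learn preconditioners by online learning \cite{JJM23,GCYU}, with regret measured in a fixed matrix norm, or compete with the best fixed structured preconditioner \cite{Kun,JLM}. Further Kronecker-factored QN methods appear in \cite{RBG,Soft}.

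\textbf{Our Contributions.}
Below, $\kappa$ is the quality of the references, $P$ is their drift, $T$ is the number of objectives and $\ell$ is a logarithmic factor. The objectives are convex, and the bounds are quoted for references that are valid globally on each objective.
\begin{enumerate}
\item Classical BFGS with any Wolfe line search needs $O(\kappa(P+T\ell))$ iterations, without knowing $\kappa$ or the references (Theorem~\ref{thm:main}). The proof uses a new Lyapunov function, which decreases at every iteration.
\item The same bound holds for a layer-wise Kronecker-factored BFGS method with given input factors. Its storage and linear algebra per iteration are of the same order as those of K-BFGS.
\item An accelerated variant that is given $\kappa$ needs $O(\sqrt\kappa(P+T\ell))$ gradients (Theorem~\ref{thm:acc}).
\item In high dimension, every deterministic first-order method needs $\Omega(\sqrt\kappa(P+T))$ gradients. For large $\kappa$ and long sequences, classical BFGS can need $\Omega(\kappa(P+T))$ iterations (Theorems~\ref{thm:lower} and~\ref{thm:tight}).
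\end{enumerate}
We derive consequences for low-rank changes, for moving averages, and for nonconvex mini-batch training through convex proximal subproblems.

\section{Kronecker-factored Quasi-Newton Method for a Sequence of Problems}

\textbf{Layer-wise Structure.}
The variable $\theta\in\R^n$ consists of matrices $W_l\in\R^{d_l\times e_l}$, $l=1,\dots,L$. Each layer has a given positive definite \emph{input factor} $A_l$ of order $e_l$. In K-BFGS this approximates the second moment of the layer's inputs, but any choice is allowed here. The \emph{output factors}, of orders $d_l$, are to be learned. We collect them in block-diagonal matrices $X=\diag(X_1,\dots,X_L)$ and write
\[
\bX=\diag(A_1\otimes X_1,\dots,A_L\otimes X_L),\qquad \|z\|_X^2=z^\top\bX z .
\]
The map $X\mapsto\bX$ is linear and preserves the semidefinite order. For $u\in\R^n$ with blocks $U_l\in\R^{d_l\times e_l}$, let $\Sigma(u)=\diag(U_lA_l^{-1}U_l^\top)_{l\le L}$. Then, for $X\succ0$,
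\begin{equation}\label{eq:trace}
\tr\big(X^{-1}\Sigma(u)\big)=u^\top\bX^{-1}u .
\end{equation}
In the \emph{unstructured case} $L=e_1=A_1=1$, we have $\bX=X$ and $\Sigma(u)=uu^\top$.

\textbf{The Method.}
Algorithm~\ref{alg:main} runs through $T$ \emph{stages}. Each stage has its own objective $f_t$, starting point and input factors. Only $B$ is passed on, and the index $k$ counts iterations over all stages.

\begin{algorithm}[ht]
\caption{BFGS / Kronecker-factored BFGS on a sequence of objectives}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE block-diagonal $B_0\succ0$; $k=0$
\FOR{$t=1,\dots,T$}
\STATE Receive $f=f_t$, a starting point $\theta_k$ and input factors $A_1,\dots,A_L$
\WHILE{the stage has not been stopped}
\STATE $g_k=\nabla f(\theta_k)$; $\gamma_k=g_k^\top\bB_k^{-1}g_k$; $s_k=-\alpha_k\bB_k^{-1}g_k$, with $\alpha_k>0$ from a line search
\STATE $\theta_{k+1}=\theta_k+s_k$; $y_k=\nabla f(\theta_{k+1})-g_k$
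\STATE $R_k=\zeta\,\Sigma(g_k)/\gamma_k$; $Q_k=\zeta\,\Sigma(y_k)/(s_k^\top y_k)$; $B_{k+1}=B_k-R_k+Q_k$; $k=k+1$
\ENDWHILE
\ENDFOR
\end{algorithmic}
\end{algorithm}

Fix $0<c_1<c_2<1$. The Wolfe conditions read
\begin{align}
\delta_k:=f(\theta_k)-f(\theta_k+s_k)&\ge c_1\alpha_k\gamma_k,\label{eq:armijo}\\
s_k^\top y_k&\ge(1-c_2)\alpha_k\gamma_k.\label{eq:wolfe}
\end{align}
We analyze two versions together.
\begin{itemize}
\item \textbf{Classical BFGS.} The unstructured case, with $\zeta=1$ and any $\alpha_k$ satisfying \eqref{eq:armijo} and \eqref{eq:wolfe}. The update is exactly \eqref{eq:bfgs}.
\item \textbf{Kronecker-factored BFGS.} Any layer structure, with $\zeta=1/2$. The step $\alpha_k\le1$ satisfies \eqref{eq:armijo}, and also \eqref{eq:wolfe} unless $\alpha_k=1$. Such a step exists, since there is a Wolfe step in $(0,1)$ whenever the unit step violates \eqref{eq:armijo}.
\end{itemize}

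The second version adds half of a partial trace of the BFGS correction, in the spirit of the diagonal update of Gilbert and Lemar\'echal \cite{GL}. It is not the K-BFGS of \cite{GRB}: it uses a line search, takes its secant pair in weight space, and has the same two denominators in every layer. A layer needs $O(d_l^2+e_l^2)$ storage. Its correction has rank at most $2e_l$, so the step and the update of the inverse take $O(d_l^2e_l+d_le_l^2)$ operations, given $A_l^{-1}$.

\textbf{Assumptions.}
The references $G_k$ below are block-diagonal and positive definite. They appear only in the analysis and may be chosen after the run.

\begin{assumption}\label{as:convex}
Each $f_t:\R^n\to\R$ is convex, twice continuously differentiable and bounded below.
\end{assumption}

\begin{assumption}\label{as:local}
There are $\kappa\ge1$, $\tau\in(0,\infty]$ and references $G_k$ such that, at every iteration $k$, the current objective $f$ satisfies

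(a) $\nabla^2f(\theta)\succeq\bG_k/\kappa$ whenever $f(\theta)\le f(\theta_k)$ and $\|\theta-\theta_k\|_{G_k}^2\le2\kappa\tau$;

(b) $\nabla^2f(\theta)\preceq\bG_k$ on the segment from $\theta_k$ to $\theta_k+s_k$.
\end{assumption}

The following simpler assumption implies both of these, with $\tau=\infty$.

\begin{assumption}\label{as:global}
Each $f_t$ is twice continuously differentiable and has one reference $G^{(t)}$ with $\bG^{(t)}/\kappa\preceq\nabla^2f_t\preceq\bG^{(t)}$ on $\R^n$.
\end{assumption}

Within the factor $\kappa$, the Hessian may vary arbitrarily and may couple the layers.

\textbf{Drift.}
For $G,G'\succ0$, the curvature gained and the curvature lost in passing from $G$ to $G'$ are
\[
D^{\pm}(G,G')=\sum_i\max\big\{\pm\log\lambda_i(G^{-1}G'),\,0\big\}.
\]
Put $B_0$ at the head of the sequence of references, as $G_{-1}$. Let $P^\pm$ be the sum of $D^\pm$ over consecutive members of this sequence, and let $P=P^++P^-$. Let $\Lambda\ge1$ be such that $G\preceq\Lambda G'$ for any two members $G,G'$. Changes of the input factors between stages do not enter $P$. If $0\prec V\preceq G,G'\preceq U$, monotonicity of eigenvalues gives
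\begin{equation}\label{eq:UV}
D^+(G,G')\le\log\frac{\det U}{\det G},\qquad
D^-(G,G')\le\min\Big\{\log\frac{\det U}{\det G'},\ \log\frac{\det G}{\det V}\Big\}.
\end{equation}

Let $\Delta_t$ be the value of $f_t-\inf f_t$ at the starting point of stage $t$. For $\epsilon\in(0,1)$, we say that the stages \emph{stop by accuracy $\epsilon$} if every iteration of stage $t$ starts at a point where $f_t-\inf f_t\ge\epsilon\Delta_t>0$. This includes running each stage until its gap falls below $\epsilon\Delta_t$.

\section{A Lyapunov Function for BFGS with a Moving \texorpdfstring{$G$}{G}}

In this section AS.\ref{as:convex} and AS.\ref{as:local} hold and $g_k\ne0$. The proofs are in Appendix~\ref{app:main}. Set
\[
c_3=\frac{c_1(1-c_2)}{240},\qquad c_4=\log\frac{30}{1-c_2},\qquad \omega=\frac{2\kappa}{c_1c_3}.
\]

\textbf{A Potential for the Matrix.}
We measure the error in $B$ by
\[
\Psi_\omega(B,G)=(\omega+1)\log\det\frac{\omega G+B}{\omega+1}-\omega\log\det G-\log\det B .
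\]
This is a log-determinant $\alpha$-divergence \cite{CM}. It vanishes at $B=G$ and is nonnegative because $\log\det$ is concave. Up to normalization, $\Psi_1$ is the potential of \cite{DH,Vla}, and the limit $\omega\to\infty$ is that of \cite{BN}. For finite $\omega$ it grows only logarithmically, which makes it stable when $G$ moves. The case $\omega=1$ of the next lemma is \cite[Lemma~8]{Vla}.

\begin{lemma}\label{lem:drift}
For any $\omega>0$ and $B,G,G'\succ0$,
$\ \Psi_\omega(B,G')\le\Psi_\omega(B,G)+D^+(G,G')+\omega D^-(G,G')$.
\end{lemma}

Let $M_k=\omega G_k+B_k$ and $v_k=\log\det M_k-\log\det(M_k-R_k)$.

\begin{lemma}\label{lem:update}
We have $0\preceq R_k\preceq B_k$, $\ 0\preceq Q_k\preceq G_k$, $\ B_{k+1}\succ0$, and
\[
\Psi_\omega(B_{k+1},G_k)-\Psi_\omega(B_k,G_k)\le c_4-\omega v_k+\log\alpha_k .
\]
\end{lemma}

\textbf{A Potential for the Iterate.}
By giving up the trace, we lose the classical control of the angle between $s_k$ and $-g_k$. Indeed, if $B$ is far too large in some direction, the part of the optimality gap that lies in that direction can stay almost untouched for a while. We therefore measure only the part of the gap that $B$ allows the method to reach. For block-diagonal $X\succeq0$, let
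\[
\Gamma(\theta,X)=\min\Big\{\tau,\ \sup_z\big[f(\theta)-f(\theta+z)-\tfrac12\|z\|_X^2\big]\Big\}.
\]
This is the difference between $f$ and a Moreau envelope of $f$, capped at $\tau$. It is positive when $\nabla f(\theta)\neq0$, and it does not depend on the references.

\begin{lemma}\label{lem:gap}
Let $X,X'\succeq0$ and $\rho\ge1$.

(i) $\Gamma(\theta_k,X)\le\frac12g_k^\top(\bG_k/\kappa+\bX)^{-1}g_k$.

(ii) If $G_k/\kappa+X\preceq\rho\,(G_k/\kappa+X')$, then $\Gamma(\theta_k,X')\le\rho\,\Gamma(\theta_k,X)$.
\end{lemma}

Put $\Gamma_k=\Gamma(\theta_k,B_k/(\omega\kappa))$ and $\Gamma_k^+=\Gamma(\theta_k+s_k,B_{k+1}/(\omega\kappa))$. The reachable gap can jump when an update uncovers a hidden direction. The key fact is that $\Psi_\omega$ then falls by enough to pay for the jump.

\begin{lemma}\label{lem:lyap}
Let
\[
\xi_k=\frac{c_3}{\kappa}\Big(\frac12+\Psi_\omega(B_{k+1},G_k)-\Psi_\omega(B_k,G_k)\Big)-\frac{\delta_k}{2\tau}.
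\]
Then $\Gamma_k^+\le e^{-\xi_k}\Gamma_k$ and $\xi_k\le1$.
\end{lemma}

In other words, with the reference held fixed, every iteration lowers
\[
\log\Gamma+\frac{c_3}{\kappa}\Psi_\omega+\frac f{2\tau}
\]
by at least $c_3/(2\kappa)$. Lemma~\ref{lem:drift} bounds what a move of the reference can add back.

\section{Convergence Analysis}

\begin{theorem}\label{thm:main}
Run either version of Algorithm~\ref{alg:main} from any $B_0\succ0$, with stages that stop by accuracy $\epsilon$. For every choice of $\kappa$, $\tau$ and references for which AS.\ref{as:convex} and AS.\ref{as:local} hold, the total number of iterations satisfies
\[
N\le4P^++\frac{480\,\kappa}{c_1^2(1-c_2)}\Big(4P^-+2T\log\frac{4T\Lambda}{\epsilon}+\frac1\tau\sum_{t=1}^T\Delta_t\Big).
\]
In particular, under AS.\ref{as:global}, $N=O\big(\kappa(P+T\log(2T\Lambda/\epsilon))\big)$.
\end{theorem}

Here and below, implied constants depend only on $c_1$ and $c_2$. The theorem counts iterations, each of which contains one line search. The terms $\kappa T\log(1/\epsilon)$ and $\kappa\sum_t\Delta_t/\tau$ are those of the usual bound for gradient descent preconditioned by the references themselves. Not knowing the references adds $O(P^++\kappa P^-)$ iterations and enlarges the logarithm. The dimension enters only through $P^\pm$. The case $T=1$ with finite $\tau$ covers a single objective whose Hessian changes by arbitrarily large factors along the trajectory.

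\textbf{Connection with the Sherman--Morrison Formula.}
Consider a scheme that knows all the Hessians in advance and maintains a $\kappa$-accurate preconditioner by $r$ Sherman--Morrison updates. BFGS competes with every such scheme.

\begin{corollary}\label{cor:rank}
In Theorem~\ref{thm:main}, if $\tau=\infty$ and $\sum_k\rank(G_k-G_{k-1})\le r$, then
$N=O\big(\kappa(r+T)\log(2T\Lambda/\epsilon)\big)$.
\end{corollary}

\begin{proof}
At most $\rank(G'-G)$ eigenvalues of $G^{-1}G'$ differ from $1$, and all lie in $[1/\Lambda,\Lambda]$. Hence $P\le r\log\Lambda$.
\end{proof}

\textbf{Hessian Actions with a Moving Average.}
For an exponential moving average, the exact identity of \cite{GRB} requires a rescaling of the inverse, which they found unstable in practice. The next result needs no rescaling and allows mini-batches of any size. With exact line searches on a quadratic, each iteration uses one matrix-vector product.

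\begin{corollary}\label{cor:ema}
Let $A^{(0)}=0$ and $A^{(t)}=\beta A^{(t-1)}+(1-\beta)\widehat A^{(t)}$, where $0<\beta<1$ and $0\preceq\widehat A^{(t)}\preceq\varphi I$. Let $\lambda>0$, $\Lambda=1+\varphi/\lambda$ and $d_\lambda=\max_t\tr\big(A^{(t)}(A^{(t)}+\lambda I)^{-1}\big)$. Classical BFGS with exact line searches and $B_0=\lambda I$ solves any $T$ systems $(A^{(t)}+\lambda I)\theta=b_t$, each from the origin to relative objective gap $\epsilon$, using
\[
O\big(T\,d_\lambda\log(1/\beta)+d_\lambda\log(2\Lambda)+T\log(2T\Lambda/\epsilon)\big)
\]
matrix-vector products in all.
\end{corollary}

\begin{proof}
AS.\ref{as:global} holds with $\kappa=1$ and $G^{(t)}=A^{(t)}+\lambda I$, and exact steps are Wolfe steps for $c_1=1/4$, $c_2=1/2$. Let $q_i\in[0,1]$ be the eigenvalues of $A^{(t-1)}(A^{(t-1)}+\lambda I)^{-1}$. By \eqref{eq:UV} with $V=\beta A^{(t-1)}+\lambda I$ and by convexity,
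\[
D^-(G^{(t-1)},G^{(t)})\le-\sum_i\log\big(1-(1-\beta)q_i\big)\le d_\lambda\log(1/\beta).
\]
Also $P^+-P^-=\log\det(I+A^{(T)}/\lambda)\le d_\lambda(1+\log\Lambda)$, since $\log(1+x)\le\frac{x}{1+x}(1+\log(1+x))$.
\end{proof}

\textbf{Mini-batches and Nonconvex Losses.}
Let $f(\theta)=\E_i f(i;\theta)\ge f^{low}$ be an average of finitely many $C^2$ losses with $-\lambda I\preceq\nabla^2f(i;\theta)\preceq\bar\lambda I$, where $\lambda,\bar\lambda>0$, and with gradient variance at most $\sigma^2$. We use the mini-batch proximal scheme \cite{WS,DD}. Stage $t$ starts at $\theta^{(t)}$ and draws $m$ independent samples. Its objective $f_t$ is their mean loss plus $\lambda\|\theta-\theta^{(t)}\|^2$. It stops at the first iterate with $\|\nabla f_t(\theta)\|\le\frac\lambda4\|\theta-\theta^{(t)}\|$, which becomes $\theta^{(t+1)}$. Stationarity is measured, as usual, at the minimizer $\hat\theta^{(t)}$ of $f(\theta)+\lambda\|\theta-\theta^{(t)}\|^2$. This point is at distance $\|\nabla f(\hat\theta^{(t)})\|/(2\lambda)$ from $\theta^{(t)}$.

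\begin{corollary}\label{cor:train}
With either version of Algorithm~\ref{alg:main} in this scheme,
\[
\frac1T\sum_{t=1}^T\E\|\nabla f(\hat\theta^{(t)})\|^2\le\frac{6\lambda\,(f(\theta^{(1)})-f^{low})}{T}+\frac{19\sigma^2}{m}.
\]
On every run whose regularized losses $f_t$ satisfy AS.\ref{as:local} with $\tau=\infty$, the total number of iterations is $O\big(\kappa(P+T\log(T\Lambda(2+\bar\lambda/\lambda)))\big)$.
\end{corollary}

The proof is in Appendix~\ref{app:train}. Thus, if the Kronecker model of the damped mini-batch Hessians is accurate to a factor $\kappa$, the work is governed by $\kappa$ and the drift of the output factors. The Euclidean smoothness constant $\bar\lambda$ appears explicitly only in a logarithm.

\textbf{Acceleration.}
If $\kappa$ is known, momentum and skipped updates reduce the factor $\kappa$ to $\sqrt\kappa$. Algorithm~\ref{alg:acc} combines the step-or-update principle of \cite{DH,Vla} with the idea of extracting a certificate from a failed accelerated run \cite{CDHS}. Its two corrections are multiples of the two terms of the BFGS correction. For an ordered pair of points $(\theta',\theta'')$, write
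\[
s=\theta'-\theta'',\qquad y=\nabla f(\theta')-\nabla f(\theta''),\qquad D_f=f(\theta')-f(\theta'')-\nabla f(\theta'')^\top s .
\]

\begin{algorithm}[ht]
\caption{One iteration of the accelerated method, from $(\theta,B)$}\label{alg:acc}
\begin{algorithmic}[1]
\STATE Let $q=\lceil77\sqrt\kappa\rceil$. In the norm $\|\cdot\|_B$, with smoothness parameter $32$, take $q$ steps of Nesterov's fast gradient method from $\theta$ and then $q$ steps of OGM-G \cite{KF}, ending at $z$
\STATE Record $f$ and $\nabla f$ at all query points, including $\theta$ and $z$
\IF{some recorded pair has $y^\top\bB^{-1}y>16D_f$}
\STATE $B=B+\Sigma(y)/(y^\top\bB^{-1}y)$
\ELSIF{some recorded pair has $\|s\|_B^2>16\kappa D_f$}
\STATE $B=B-\Sigma(\bB s)/(2\|s\|_B^2)$
\ELSE
\STATE $\theta=z$
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:acc}
Suppose that AS.\ref{as:global} holds with a known $\kappa$, for any layer structure. Repeat Algorithm~\ref{alg:acc} in each stage, passing $B$ on, with stages that stop by accuracy $\epsilon$. Then $B$ is updated at most $6P$ times, and the total number of function and gradient evaluations is
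\[
O\big(\sqrt\kappa\,(P+T\log(2\kappa T\Lambda/\epsilon))\big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:acc}. Unlike Algorithm~\ref{alg:main}, this method stores $O(\sqrt\kappa)$ points and gradients.

\section{Lower Bounds}

Both results concern the unstructured case, with $B_0=I$, every stage started at the origin, and a sufficiently large dimension. The proofs are in Appendix~\ref{app:lower}. The first shows that Theorem~\ref{thm:acc} is optimal up to the logarithm that multiplies $T$.

\begin{theorem}\label{thm:lower}
Let $\kappa\ge1$, $T\ge1$ and $\bar P\ge0$. Consider a deterministic method that queries values and gradients of $f_t$, and must output a point with gap at most $\Delta_t/2$ before receiving $f_{t+1}$. There are $T$ quadratics satisfying AS.\ref{as:global}, with $P\le\bar P$ and $\Lambda\le(1+\bar P/T)^2$, on which it makes at least $\sqrt\kappa\,(\bar P+T)/60$ queries.
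\end{theorem}

On a single quadratic, BFGS with exact line searches is the preconditioned conjugate gradient (CG) method. One might therefore expect the factor $\kappa$ in Theorem~\ref{thm:main} to improve to $\sqrt\kappa$ on quadratics. It does not.

\begin{theorem}\label{thm:tight}
There are absolute constants $c,\kappa_0>0$ with the following property. For all $\kappa\ge\kappa_0$ and all integers $r\ge1$ and $T\ge(r\kappa)^2$, there are $T$ quadratics satisfying AS.\ref{as:global}, with $P\le4(r-1)T$ and $\Lambda\le r^2$, on which classical BFGS with exact line searches, run in each stage to accuracy $\epsilon=1/(r\kappa)$, takes at least $c\,r\kappa T\ge\frac c4\kappa(P+T)$ iterations.
\end{theorem}

For $r\ge\log\kappa$ and $T=\lceil(r\kappa)^2\rceil$, this matches Theorem~\ref{thm:main} up to a constant factor. For $r=1$ there is no drift, and resetting $B$ to $I$ would need only $O(\sqrt\kappa\log\kappa)$ iterations per stage. So fluctuations of the Hessian within the factor $\kappa$ can cost warm-started BFGS its acceleration. By Theorem~\ref{thm:main}, they cannot cost more, up to logarithms.

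\section{Conclusion}

On convex problems, classical BFGS follows a moving model of the Hessian at a cost proportional to the logarithmic drift of that model. Up to logarithmic factors, its worst-case cost on long sequences is $\kappa(P+T)$, and the best cost for a deterministic first-order method is $\sqrt\kappa(P+T)$. For bounded $\kappa$, unmodified BFGS is therefore optimal up to the logarithm that multiplies $T$. Both upper bounds extend to layer-wise Kronecker-factored matrices with given input factors. Our results do not cover K-BFGS as implemented in \cite{GRB}, which takes one fixed-length step per mini-batch on a nonconvex loss. We have not optimized the constants or measured $\kappa$ and $P$ on real networks.

\appendix

\section{Convergence: Proofs of Lemmas 1--4 and Theorem 1}\label{app:main}

We use the following facts about a matrix $Z\succeq0$ without comment:
\[
Z\preceq(\tr Z)I,\qquad 1+\tr Z\le\det(I+Z)\le e^{\tr Z},
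\]
and $1-\tr Z\le\det(I-Z)\le e^{-\tr Z}$ if $Z\preceq I$. In the proofs of the lemmas we drop the index $k$ and write $B^+=B_{k+1}$.

\medskip\noindent\textbf{Proof of Lemma~\ref{lem:drift}.}
All quantities are invariant under a common congruence. So assume that $G=I$ and $G'=\diag(\lambda_i)$, and put $U=\diag(\max\{\lambda_i,1\})$. In the expression
\[
\Psi_\omega(B,G)=(\omega+1)\log\det\frac{\omega I+B^{1/2}G^{-1}B^{1/2}}{\omega+1}+\log\det G-\log\det B,
\]
the first term is nonincreasing in $G$. Raising $G$ to $U$ therefore adds at most $\log\det U=D^+(G,G')$. In the definition of $\Psi_\omega$, the first term is nondecreasing in $G$. Lowering $U$ to $G'$ therefore adds at most $\omega\log(\det U/\det G')=\omega D^-(G,G')$. \qed

\medskip\noindent\textbf{Proof of Lemma~\ref{lem:update}.}
We have $y=Js$, where $J$ is the mean Hessian along the step and $0\preceq J\preceq\bG$. By convexity and \eqref{eq:armijo}, AS.\ref{as:local}(a) applies on an initial piece of the step, so $s^\top y>0$. Since $J\bG^{-1}J\preceq J$, identity \eqref{eq:trace} gives $\tr(G^{-1}Q)\le1$. It also gives $\tr(B^{-1}R)=\zeta\le1$. Hence $Q\preceq G$, $R\preceq B$ and $B^+\succeq0$. We claim that
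\begin{equation}\label{eq:det}
\frac{\det B^+}{\det B}\ge\frac{1-c_2}{4\alpha},
\end{equation}
which implies $B^+\succ0$. Note that $\|s\|_B^2=\alpha^2\gamma$. For classical BFGS the ratio equals $s^\top y/\|s\|_B^2$, and \eqref{eq:wolfe} gives the claim. For $\zeta=1/2$,
\[
\frac{\det B^+}{\det B}=\frac{\det(B-R)}{\det B}\det\big(I+(B-R)^{-1}Q\big)\ge\frac{1+\tr(B^{-1}Q)}2\ge\frac12+\frac{s^\top y}{4\|s\|_B^2},
\]
where the last step uses $(s^\top y)^2\le\|s\|_B^2\,y^\top\bB^{-1}y$. The first summand gives \eqref{eq:det} if $\alpha=1$. The second gives it if \eqref{eq:wolfe} holds.

Since $M-R\succeq\omega G$,
\[
\log\det(\omega G+B^+)\le\log\det(M-R)+\tr\big((M-R)^{-1}Q\big)\le\log\det M-v+1/\omega .
\]
As $v\ge0$ and $\omega\ge1$, the change in $\Psi_\omega$ is at most $2-\omega v+\log(4\alpha/(1-c_2))$. Finally, $4e^2<30$. \qed

\medskip\noindent\textbf{Proof of Lemma~\ref{lem:gap}.}
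Put $C=G/\kappa$ and $\phi_X(z)=f(\theta)-f(\theta+z)-\frac12\|z\|_X^2$. The function $\phi_X$ is concave. By AS.\ref{as:local}(a), it is $1$-strongly concave in the norm $\|\cdot\|_{C+X}$ on the convex set
\[
\mathcal Z=\{z:\ f(\theta+z)\le f(\theta),\ \tfrac12\|z\|_C^2\le\tau\}.
\]
We first show that each value $a$ with $0<a<\Gamma(\theta,X)$ is taken by $\phi_X$ on $\mathcal Z$. Choose a point where $\phi_X>a$, and let $z$ be the first point on the segment from $0$ to it at which $\phi_X=a$. The function $h(u)=\phi_X(uz)$ is concave, with $h(0)=0$ and $h<a=h(1)$ on $[0,1)$. Hence $h'\ge0$ and $h\ge0$ on $[0,1]$, so that $f(\theta+uz)\le f(\theta)$ there. If $z\notin\mathcal Z$, there is $u_0<1$ with $\frac12u_0^2\|z\|_C^2=\tau$. On $[0,u_0]$ we have $h''\le-\|z\|_C^2$, so $h'(u)\ge(u_0-u)\|z\|_C^2$. Integration gives $h(u_0)\ge\tau>a$, a contradiction.

(i) For such $a$ and $z$, strong concavity gives $a\le-g^\top z-\frac12\|z\|_{C+X}^2$. Maximize the right side over all $z$ and let $a\uparrow\Gamma(\theta,X)$.

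(ii) Take $0<a<\Gamma(\theta,X')$ and $z\in\mathcal Z$ with $\phi_{X'}(z)=a$. Put $u=1/\rho$ and $b=\frac12\|z\|^2_{C+X'}$. Strong concavity gives $\phi_{X'}(uz)\ge ua+u(1-u)b$. Since $X-X'\preceq(\rho-1)(C+X')$,
\[
\phi_X(uz)\ge ua+u(1-u)b-u^2(\rho-1)b=ua .
\]
As $ua\le\tau$, we get $\Gamma(\theta,X)\ge a/\rho$. Let $a\uparrow\Gamma(\theta,X')$. \qed

\medskip\noindent\textbf{Proof of Lemma~\ref{lem:lyap}.}
Put
\[
\eta=\frac1{c_1\omega\kappa}=\frac{c_3}{2\kappa^2},\qquad\rho=(1+\eta)e^{v},\qquad w=\omega v,\qquad p=\frac{\delta}{2\rho\Gamma}.
\]

\emph{Step 1: the change in $\Gamma$.} Let $X^-=(B-R)/(\omega\kappa)$, so that $0\preceq X^-\preceq B^+/(\omega\kappa)$. For classical BFGS, $\|s\|_{X^-}=0$. In the Kronecker-factored version, $\|s\|_B^2=\alpha^2\gamma\le\alpha\gamma\le\delta/c_1$. In both cases $\|s\|_{X^-}^2\le\eta\delta$. With $X'=X^-/(1+\eta)$, it follows that for every $z$,
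\[
\|s+z\|_{X'}^2\le\|z\|_{X^-}^2+\eta^{-1}\|s\|_{X^-}^2\le\|z\|_{B^+/(\omega\kappa)}^2+\delta .
\]
Using the displacements $s+z$ in the definition of $\Gamma(\theta,X')$, we obtain $\Gamma(\theta,X')\ge\min\{\tau,\Gamma^++\delta/2\}$.

The eigenvalues of $M^{-1}(M-R)$ lie in $(0,1]$ and have product $e^{-v}$. Hence $M\preceq e^v(M-R)$, and so
\[
G/\kappa+B/(\omega\kappa)=M/(\omega\kappa)\preceq e^v(G/\kappa+X^-)\preceq\rho\,(G/\kappa+X').
\]
Lemma~\ref{lem:gap}(ii) now yields $\min\{\tau,\Gamma^++\delta/2\}\le\rho\Gamma$.

If $\rho\Gamma<\tau$, then $0\le\Gamma^+\le\rho\Gamma(1-p)$. If $\rho\Gamma\ge\tau$, then $\Gamma^+\le\tau\le\rho\Gamma$ and $p\le\delta/(2\tau)$. In both cases,
\begin{equation}\label{eq:step1}
\Gamma^+\le\Gamma\exp\Big(\log\rho-p+\frac\delta{2\tau}\Big),\qquad p\le1+\frac{\delta}{2\tau}.
\end{equation}

\emph{Step 2: a lower bound on $p$.} By \eqref{eq:trace}, $v\ge\tr(M^{-1}R)\ge g^\top\bM^{-1}g/(2\gamma)$. Lemma~\ref{lem:gap}(i) therefore gives
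\[
\Gamma\le\frac{\omega\kappa}2\,g^\top\bM^{-1}g\le\kappa w\gamma .
\]
Since $\eta\le1$ and $\omega\ge4$, we have $\rho\le2e^{w/4}$. Also $w\le2e^{w/4}$. Let $\Delta\Psi=\Psi_\omega(B^+,G)-\Psi_\omega(B,G)$. Using \eqref{eq:armijo}, the identity $c_3e^{c_4}=c_1/8$ and Lemma~\ref{lem:update},
\[
p\ge\frac{c_1\alpha}{2\kappa\rho w}\ge\frac{c_3}{\kappa}\exp\Big(c_4+\log\alpha-\frac w2\Big)\ge\frac{c_3}\kappa\exp\Big(\Delta\Psi+\frac w2\Big)\ge\frac{c_3}\kappa\Big(1+\Delta\Psi+\frac w2\Big).
\]
On the other hand, $0\le\log\rho\le\eta+w/\omega\le\frac{c_3}{2\kappa}(1+w)$. Hence $\xi\le p-\log\rho-\delta/(2\tau)$, and both claims follow from \eqref{eq:step1}. \qed

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
It suffices to treat a finite run of $N$ iterations, since the argument applies to every finite initial part of a run. By Lemma~\ref{lem:drift}, $\Psi_\omega\ge0$ and $\Psi_\omega(B_0,G_{-1})=0$,
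\begin{equation}\label{eq:tele}
\sum_{k=0}^{N-1}\big[\Psi_\omega(B_{k+1},G_k)-\Psi_\omega(B_k,G_k)\big]\ge-P^+-\omega P^- .
\end{equation}
This remains true if the sequence contains references that no iteration uses, as it may under AS.\ref{as:global}.

Consider a stage with iterations $k=a,\dots,b$. Lemma~\ref{lem:update} gives $B_b\preceq B_0+\sum_{j<b}G_j\preceq N\Lambda G_b$. Put $x=N/\omega$. By Lemma~\ref{lem:gap}(ii) with $X'=0$ and by the stopping condition,
\[
(1+x\Lambda)\,\Gamma_b\ge\Gamma(\theta_b,0)\ge\min\{\tau,\epsilon\Delta_t\}\ge\epsilon\,\Gamma_a .
\]
For $a\le k<b$ we have $\Gamma_k^+=\Gamma_{k+1}>0$. Apply the first claim of Lemma~\ref{lem:lyap} to these $k$, and the second claim to $k=b$:
\[
\sum_{k=a}^b\xi_k\le1+\log\frac{\Gamma_a}{\Gamma_b}\le1+\log\frac\Lambda\epsilon+\log(1+x).
\]
The decreases $\delta_k$ in the stage add up to at most $\Delta_t$. Sum over the stages, insert \eqref{eq:tele}, and multiply by $2\kappa/(c_3\omega)=c_1<1$. The result is
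\[
x\le\frac{2P^+}\omega+2P^-+T\Big(1+\log\frac\Lambda\epsilon+\log(1+x)\Big)+\frac1{2\tau}\sum_t\Delta_t .
\]
Finally, $\log u\le u-1$ with $u=(1+x)/(2T)$ gives
\[
T\big(1+\log(1+x)\big)\le T\log(2T)+\frac{1+x}2\le T\log(4T)+\frac x2 .
\]
Move $x/2$ to the left side and multiply by $2\omega$, recalling that $\omega=480\kappa/(c_1^2(1-c_2))$. \qed

\section{Mini-batches: Proof of Corollary 3}\label{app:train}

Put $\chi=2+\bar\lambda/\lambda$, so that $\lambda I\preceq\nabla^2f_t\preceq\chi\lambda I$. Let $\theta^*$ minimize $f_t$. At a point $\theta$ where the stage does not stop,
\[
\chi\lambda\|\theta-\theta^*\|\ge\|\nabla f_t(\theta)\|>\tfrac\lambda4\|\theta-\theta^{(t)}\|.
\]
Hence $\|\theta^{(t)}-\theta^*\|\le5\chi\|\theta-\theta^*\|$, and $f_t(\theta)-f_t(\theta^*)\ge\Delta_t/(25\chi^3)$. So the stages stop by accuracy $1/(25\chi^3)$, and Theorem~\ref{thm:main} gives the iteration bound. Applied to one stage with a scalar reference and a large $\kappa$, it also shows that every stage is finite.

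Let $a=\|\hat\theta^{(t)}-\theta^{(t)}\|$ and $b=\|\theta^*-\hat\theta^{(t)}\|$. The vector $\nabla f_t(\hat\theta^{(t)})$ is the error of the mini-batch gradient at a point that is independent of the batch. Strong convexity thus gives $\E b^2\le\sigma^2/(m\lambda^2)$. The stopping rule gives $\|\theta^{(t+1)}-\theta^*\|\le\frac14\|\theta^{(t+1)}-\theta^{(t)}\|$. Hence $\|\theta^{(t+1)}-\theta^*\|\le\frac13(a+b)$, and
\[
\|\theta^{(t+1)}-\hat\theta^{(t)}\|^2\le\big(\tfrac13a+\tfrac43b\big)^2\le\tfrac29a^2+\tfrac{32}9b^2.
\]
The envelope $F(\theta)=\min_z\{f(z)+\lambda\|z-\theta\|^2\}$ lies between $f^{low}$ and $f(\theta)$. Taking $z=\hat\theta^{(t)}$ gives
\[
F(\theta^{(t+1)})\le F(\theta^{(t)})-\tfrac79\lambda a^2+\tfrac{32}9\lambda b^2 .
\]
Take expectations, sum over $t$, and use $\|\nabla f(\hat\theta^{(t)})\|^2=4\lambda^2a^2$. The resulting constants are $36/7<6$ and $128/7<19$. \qed

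\section{Acceleration: Proof of Theorem 2}\label{app:acc}

We use three published facts. They hold in any Euclidean space, for convex functions $h$ that have a $\bar\mu$-Lipschitz gradient and a minimizer $x^*$.
\begin{enumerate}
\item After $q$ steps from $x_0$, the fast gradient method has $h(x_q)-h(x^*)\le2\bar\mu\|x_0-x^*\|^2/q^2$ \cite{BT}.
\item After $q$ steps from $x_0$, OGM-G has $\|\nabla h(x_q)\|^2\le4\bar\mu\,(h(x_0)-h(x^*))/q^2$ \cite{KF}.
\item For $0<\mu<\bar\mu$, finitely many points, values and gradients are interpolated by such an $h$ that is also $\mu$-strongly convex if and only if every ordered pair satisfies \cite{THG}
\[
D_f\ge\frac{1}{2(1-\mu/\bar\mu)}\Big(\frac{\|y\|^2}{\bar\mu}+\mu\|s\|^2-\frac{2\mu}{\bar\mu}\langle s,y\rangle\Big).
\]
\end{enumerate}
The idea of running the first two methods in sequence is from \cite{NGGD}.

\textbf{Moves.}
Suppose that neither test in Algorithm~\ref{alg:acc} is triggered. Work in the norm $\|\cdot\|_B$, with $\bar\mu=32$ and $\mu=1/(32\kappa)$. In the third fact, the first two terms in the bracket are each at most $D_f/2$, and $s^\top y\ge0$. So the recorded data are interpolated by a $\mu$-strongly convex, $\bar\mu$-smooth function, on which the two methods would produce the same points. Writing $\gamma(\theta)=\nabla f(\theta)^\top\bB^{-1}\nabla f(\theta)$, we get
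\[
\gamma(z)\le8(\bar\mu/\mu)^2q^{-4}\,\gamma(\theta)\le\gamma(\theta)/4 .
\]

\textbf{Updates.}
Let $G$ be the current reference. AS.\ref{as:global} implies $2D_f\ge y^\top\bG^{-1}y$ and $2\kappa D_f\ge\|s\|_G^2$.

An update of the first kind adds a matrix $Q\succeq0$ with $\tr(B^{-1}Q)=1$ and $\tr(G^{-1}Q)\le1/8$. It raises $\log\det B$ by at least $\log2$, and $\log\det(G+B)$ by at most $1/8$.

An update of the second kind subtracts a matrix $R\succeq0$ with $\tr(B^{-1}R)=1/2$, so it lowers $\log\det B$ by at most $\log2$. Here $\|s\|_G^2\le\|s\|_B^2/8$. By the Cauchy--Schwarz inequality, the update lowers $\log\det(G+B)$ by at least
\[
\tr\big((G+B)^{-1}R\big)\ge\frac{\|s\|_B^2}{2\|s\|_{G+B}^2}\ge\frac49 .
\]
Thus each update lowers $\Psi_1(B,G)$ by at least $\min\{\log2-\frac14,\frac89-\log2\}>\frac16$. By Lemma~\ref{lem:drift} with $\omega=1$, there are at most $6P$ updates.

\textbf{Counting the Moves.}
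An update of the first kind adds at most $G/8$ to $B$ and lowers $B^{-1}$. An update of the second kind lowers $B$, and
\[
(B-R)^{-1}\preceq B^{-1}+2B^{-1}RB^{-1}\preceq B^{-1}+G^{-1}/8,
\]
because $R\preceq B/2$ and $\tr(2GB^{-1}RB^{-1})=\|s\|_G^2/\|s\|_B^2$. Hence $G/\Theta\preceq B\preceq\Theta G$ at all times, where $\Theta=(1+P)\Lambda$. By AS.\ref{as:global}, $\gamma$ always lies between $2/(\kappa\Theta)$ and $2\Theta$ times the current optimality gap.

Suppose that stage $t$ has $n_t$ moves and $u_t$ updates. An update at most doubles $\gamma$. Comparing $\gamma$ at the starts of the first and the last iteration of the stage gives
\[
4^{\,n_t-1}\le2^{u_t}\kappa\Theta^2/\epsilon .
\]
Sum the logarithms over $t$ and use $T\log(1+P)\le T\log T+P$. There are $O(P+T\log(2\kappa T\Lambda/\epsilon))$ iterations, each with $O(\sqrt\kappa)$ evaluations. \qed

\section{Lower Bounds: Proofs of Theorems 3 and 4}\label{app:lower}

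Both proofs use a variant of the classical chain quadratic \cite{NY,Nes},
\[
h_m(x)=\frac18\sum_{i=1}^m(x_i-x_{i+1})^2-x_1,\qquad x\in\R^m,\quad x_{m+1}=0 .
\]
Since $x_1=\sum_i(x_i-x_{i+1})$, its minimum over vectors supported on the first $j$ coordinates is $-2j$. Its Hessian $J_m$ is tridiagonal, with eigenvalues
\begin{equation}\label{eq:chain}
1>\sin^2\frac{(2i-1)\pi}{2(2m+1)}\ge\Big(\frac i{3m}\Big)^2,\qquad i=1,\dots,m .
\end{equation}
For a quadratic with Hessian $0\prec K\preceq I$, we take the reference obtained by applying $u\mapsto\min\{1,\kappa u\}$ to the eigenvalues of $K$. Then AS.\ref{as:global} holds. By \eqref{eq:UV} with $U=I$,
\begin{equation}\label{eq:Pbound}
P\le-2\sum_t\log\det G^{(t)} .
\end{equation}

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:lower}.}
Let $x=\sqrt\kappa\max\{\bar P/(12T),1/3\}$, so that $Tx\ge\sqrt\kappa(\bar P+T)/15$. It suffices to force $x/4$ queries in each stage. If $x<1$, use $\frac12\|\theta\|^2-u^\top\theta$ with a unit vector $u$. There is no drift, and an output made without a query fails when $u$ is orthogonal to it.

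Otherwise let $m=\lfloor x\rfloor\ge x/2$ and $n=2m+1$, and use
\[
f_t(\theta)=h_m(U^\top\theta)+\tfrac12\|(I-UU^\top)\theta\|^2,
\]
where $U$ has orthonormal columns $u_1,\dots,u_m$, chosen anew in each stage by a resisting oracle. At the $j$th query, for $j\le m$, choose $u_j$ orthogonal to the earlier columns and to the first $j$ query points. The answer then depends only on $u_1,\dots,u_j$, because $J_m$ is tridiagonal and the later columns will also be orthogonal to this query point. If the method gives its output after $j<m$ queries, choose all remaining columns orthogonal to the query points and to the output. The gap of the output is then at least $(1-j/m)\Delta_t$. So at least $m/2\ge x/4$ queries are needed.

Put $r=3m/\sqrt\kappa$. If $r\le1$, all references equal $I$ by \eqref{eq:chain}. Otherwise $r\le\bar P/(4T)$. In this case $r^{-2}I\preceq G^{(t)}\preceq I$ and $-\log\det G^{(t)}\le2\sum_{i\le r}\log(r/i)\le2r$. By \eqref{eq:Pbound}, $P\le4rT\le\bar P$. \qed

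\medskip\noindent\textbf{Proof of Theorem~\ref{thm:tight}.}
Each long stage will use up a few oversized eigenvalues of $B$, and its iterations will build up the oversized eigenvalues that later stages need. Put $\nu=1/200$.

\emph{Step 1: two operations.} An operation with multiplier $\lambda$ consists of a $B$-invariant subspace, a positive definite matrix $K\preceq I$ on it, and a vector $v$ in it with $Kv=\lambda Bv$. Its effect is
\begin{equation}\label{eq:effect}
B\ \mapsto\ B+(\lambda-1)\frac{Bvv^\top B}{v^\top Bv}.
\end{equation}

A \emph{scaling} acts on the span of an eigenvector $v$ of $B$ whose eigenvalue $b$ satisfies $\lambda b\le1$. It has $K=\lambda b$, and it changes the eigenvalue to $\lambda b$.

A \emph{pump} has $1+\nu/2\le\lambda\le1+\nu$ and acts on a plane on which $B=\diag(a,b)$, with $1/8\le a\le1/4$ and $b\ge1$. Take $v=(1,a/b)$, so that $Bv=(a,a)$ and $a\|v\|^2\le v^\top Bv\le\frac54a$. Take
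\[
K=\lambda\frac{Bvv^\top B}{v^\top Bv}+\frac14\Big(I-\frac{vv^\top}{\|v\|^2}\Big).
\]
Then $\|K\|\le2\lambda a+\frac14<1$ and $\det K=\lambda v^\top Bv/(4\|v\|^2)\ge1/32$, so $I/32\preceq K\preceq I$. The change \eqref{eq:effect} has norm at most $1$, and it raises the entry $b$ by at least $\frac45(\lambda-1)a\ge1/4000$. So the larger eigenvalue on the plane rises by an amount in $[1/4000,1]$.

We keep track of mutually orthogonal eigenvectors of $B$. One that has never been used is \emph{fresh}; it has eigenvalue $1$ and \emph{level} $0$. We take the dimension so large that fresh vectors never run out. A \emph{small} vector is obtained by scaling a fresh one with $\lambda\in[1/8,1/4]$. A pump consumes a small vector and a vector of level $j$, and we give level $j+1$ to the new leading eigenvector of its plane. A vector of level $j$ has its eigenvalue in $[1+j/4000,\,1+j]$.

\emph{Step 2: stages that perform operations.} Take operations on mutually orthogonal subspaces. Let the Hessian $K$ be the direct sum of their matrices, extended by the identity. A single operation is performed by a stage whose minimizer is $v$. That stage takes one iteration, with $y=\lambda Bs$, and \eqref{eq:bfgs} reduces to \eqref{eq:effect}.

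Now let $m=\lfloor10^{-7}r\kappa\rfloor$, and let $\lambda_1<\dots<\lambda_m$ be the eigenvalues of $(1+\nu)J_m$. Take $m$ operations with these multipliers. Their vectors are $B$-orthogonal eigenvectors of $B^{-1}K$. Hence their span $\mathcal V$ has a $B$-orthonormal basis $z_1,\dots,z_m$ in which $B^{-1}K$ is represented by $(1+\nu)J_m$. A \emph{long stage} has the objective
\[
\tfrac12\theta^\top K\theta-(1+\nu)z_1^\top B\theta .
\]
Its minimizer lies in $\mathcal V$, and on $\mathcal V$ it equals $(1+\nu)h_m$ in this basis.

With exact line searches on a quadratic, BFGS generates the iterates of CG preconditioned by its initial matrix, and it preserves all earlier secant equations \cite[Theorem~6.4]{NW}. So its $j$th iterate minimizes the objective over the span of $z_1,\dots,z_j$ and has relative gap $1-j/m$. As $\epsilon<1/m$, the stage takes exactly $m$ iterations. The final matrix agrees with $K$ on $\mathcal V$. It agrees with $B$ on the $B$-orthogonal complement of $\mathcal V$, since all gradients lie in $B\mathcal V$. The stage therefore performs all $m$ operations.

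\emph{Step 3: the multipliers.} The angles in \eqref{eq:chain} are equally spaced. As $m\to\infty$, the fractions of indices with $\lambda_i>1$, with $\lambda_i\ge1+\nu/2$ and with $\lambda_i\in[1/8,1/4]$ tend to about $0.045$, $0.032$ and $0.103$. So, for $\kappa_0$ large, at most $m/20$ indices are of the first kind, at least $m/40$ are of the second, and at least $m/20$ are of the third.

Call $i$ \emph{low} if $\lambda_i<1/\kappa$. For low $i$, put
\[
\lambda_i'=\max\big\{\lambda_i,(r/3m)^2\big\},\qquad n_i=\big\lceil4000/(\kappa\lambda_i')\big\rceil .
\]
For $\kappa_0$ large we have $\kappa\lambda_i'<1$, so $n_i\le4001/(\kappa\lambda_i')$ and $1+n_i\le1/\lambda_i'$. By \eqref{eq:chain},
\begin{equation}\label{eq:budget}
\sum_{i\text{ low}}n_i\le\frac{4001\cdot9m^2}{\kappa}\sum_{i\ge1}\frac1{\max\{i,r\}^2}\le\frac{72018\,m^2}{r\kappa}\le\frac m{40}.
\end{equation}
The eigenvalue $b$ of a vector of level $n_i$ satisfies
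\begin{equation}\label{eq:low}
\lambda_ib\le1,\qquad\kappa\lambda_ib\ge\lambda_i/\lambda_i'\ge\min\{1,i^2/r^2\}.
\end{equation}

\emph{Step 4: the schedule.} We maintain a stock consisting of at least $m/20$ small vectors and, for each low $i$, one vector of each level $1,\dots,n_i$. By \eqref{eq:budget}, this stock can be built from $B_0=I$ with at most $m+2\sum_in_i^2\le m^2\le T/2$ single operations. All remaining stages are long, with the multipliers assigned as follows.
\begin{itemize}
\item A low index $i$ scales its vector of level $n_i$. This is allowed by \eqref{eq:low}.
\item An index with $1/\kappa\le\lambda_i\le1$ scales a fresh vector. This produces at least $m/20$ new small vectors.
\item Each index with $\lambda_i>1$ consumes a small vector from the stock. By \eqref{eq:budget}, we can choose $\sum_in_i$ of these indices with $\lambda_i\ge1+\nu/2$. For each low $i$, they pump one fresh vector and the vectors of levels $1,\dots,n_i-1$. The other indices just scale their small vector.
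\end{itemize}
After such a stage the stock is restored. There are at least $T/2$ long stages, so $N\ge mT/2\ge r\kappa T/(4\cdot10^7)$.

Only the scalings by low indices give $K$ eigenvalues below $1/\kappa$. By \eqref{eq:low}, $r^{-2}I\preceq G^{(t)}\preceq I$ and
\[
-\log\det G^{(t)}\le2\sum_{i\le r}\log(r/i)\le2(r-1).
\]
Hence $\Lambda\le r^2$, and \eqref{eq:Pbound} gives $P\le4(r-1)T$. \qed

\end{document}
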